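# On the polynomial sensitivity of stationary Fokker–Planck densities to the drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly the stationary density of a diffusion can react to a change of the drift when the drift is large compared to the noise. Estimates based on mixing give Lipschitz constants that are exponential in the size $M$ of the drift. We show that the Lipschitz constant of the log-density has the exact order $M^{d-1}$ for bounded drifts on a domain in $\mathbb R^d$, and $M^{(d-1)/(1+\theta)}$ for $\theta$-Hölder drifts on the torus. No reversibility or mixing assumption is needed. It follows that the log-density satisfies the tangential cone condition on balls of polynomial radius. For quadratic and Kullback–Leibler data fidelity terms, the admissible radius can be exponentially small as soon as $d\ge2$.

## 1. Introduction

Stochastic differential equations
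$$d\mathbf X_t=\mu(\mathbf X_t)\,dt+\sigma\,d\mathbf W_t$$
are often observed only through independent samples $\mathbf Y_1,\dots,\mathbf Y_n$ of their stationary distribution. With $A=\frac12\sigma\sigma^\top$, the stationary density on a bounded domain $D\subset\mathbb R^d$ with reflecting boundary solves
$$\operatorname{div}(A\nabla u-\mu u)=0\ \text{ in }D,\qquad (A\nabla u-\mu u)\cdot\mathbf n=0\ \text{ on }\partial D,\qquad \int_Du\,dx=1.\tag{1}$$
Dunker & Hohage [7] estimate the drift by penalizing the log-likelihood $\sum_i\ln F(\mu)(\mathbf Y_i)$, where $F(\mu):=u$. Their analysis rests on the tangential cone condition
$$\|F(\mu+h)-F(\mu)-F'[\mu]h\|_{L^2}\le \tilde C_\mu\|h\|_\infty\|F(\mu+h)-F(\mu)\|_{L^2}\tag{2}$$
and on a Kullback–Leibler version of it in a sufficiently small ball. The constant $\tilde C_\mu$, which also governs their continuity estimate for $F$, is the norm of the inverse Fokker–Planck operator. For a double well drift of size $M$ it is exponentially large in $M$.

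Is this exponential real? In other words, can an exponentially small change of the drift have a visible effect on the likelihood? Among drifts $\mu=A\nabla\phi$ it cannot, because $F(\mu)$ is then proportional to $e^\phi$. This settles $d=1$. For $d\ge2$ there is no such formula, and a perturbation can drive a current through a barrier for an exponentially long time.

We will show that the answer is nevertheless no. For all drifts bounded by $M\ge1$,
$$\|\ln F(\nu)-\ln F(\mu)\|_\infty\le C\min\{M,\ M^{d-1}\|\nu-\mu\|_\infty\},\tag{3}$$
and this is sharp for all values of $M$ and $\|\nu-\mu\|_\infty$. The factor $M^{d-1}$ can be read as the length of the longest labyrinth to which a drift of size $M$ can confine a particle. For Hölder drifts we find the sharp exponent as well. For the small noise equation $d\mathbf X_t=b\,dt+\sqrt\varepsilon\,d\mathbf W_t$, the worst case sensitivity of the log-density to $b$ is therefore of order $\varepsilon^{-d}$ for bounded fields and $\varepsilon^{-(d+1)/2}$ for periodic Lipschitz fields. In the cone condition (2), on the other hand, the exponential is real. It disappears when $F$ is replaced by $\ln F$.

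Distances between stationary distributions of diffusions have been estimated by Bogachev, Kirillov & Shaposhnikov [4], Bogachev, Röckner & Shaposhnikov [5], and Fathi & Mikulincer [8]; see also Birrell [2] for recent sensitivity bounds. These results use functional inequalities, contraction rates or a priori bounds for the Poisson equation, whose constants deteriorate exponentially in metastable situations. Gao, Chun & Horowitz obtained response bounds for one-dimensional diffusions [10] and for homogeneous driven diffusions [11].

The closest results concern finite Markov chains. O'Cinneide [17] showed that changing the transition probabilities of an $N$-state chain by factors $e^{\pm\delta}$ changes its stationary vector by factors $e^{O(N\delta)}$, whatever the mixing time. Thiede, Van Koten & Weare [20] refined this in terms of hitting probabilities. For a discretization of (1) with mesh size $\Delta$, O'Cinneide's bound is of order $\Delta^{1-d}\|\nu-\mu\|_\infty$, which diverges for $d\ge2$. We are not aware of an earlier polynomial bound for general diffusions in these dimensions. For cone conditions we refer to Hanke, Neubauer & Scherzer [13] and Hohage & Werner [14], and to Tenbrinck et al. [19] for a time-dependent counterpart of [7].

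Section 2 contains the proof of (3), and Section 3 shows that it is sharp. Hölder drifts are treated in Section 4 by a different method. In Section 5 we draw consequences for cone conditions and maximum likelihood estimation, and Section 6 concludes.

## 2. Stability of the Fokker–Planck equation

Let $d\ge2$ and let $D$ be a bounded, connected Lipschitz domain. In (1) we allow any measurable symmetric matrix field $A$ with eigenvalues in $[\lambda,\Lambda]\subset(0,\infty)$. The letters $c,C$ denote positive constants which depend only on $D,\lambda,\Lambda$ and may change from line to line. Put
$$a_\mu(w,\zeta):=\int_D(A\nabla w-\mu w)\cdot\nabla\zeta\,dx,\qquad H^1_\diamond:=\Big\{w\in H^1(D):\int_D w\,dx=0\Big\}.$$

We use the following facts from [6] and [7, Lemma 1 and Theorem 2]. For $\mu\in L^\infty(D,\mathbb R^d)$ there is a unique $u=F(\mu)\in H^1(D)$ with $a_\mu(u,\cdot)=0$ and $\int u=1$, and it is positive. The restriction of $a_\mu$ to $H^1_\diamond\times H^1_\diamond$ induces an isomorphism of $H^1_\diamond$ onto its dual. The map $F:L^\infty\to L^2$ is Fréchet differentiable, and $F'[\mu]h\in H^1_\diamond$ is characterized by
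$$a_\mu(F'[\mu]h,\zeta)=\int_Du\,h\cdot\nabla\zeta\,dx,\qquad\zeta\in H^1(D).\tag{4}$$

We first cut $D$ into cells on which $u$ is comparable to a constant.

**Lemma 1.** *For every $\ell\in(0,1]$ there is a family of at most $C\ell^{-d}$ pairs of open sets $Q\subset Q^*\subset D$ with the following properties.*

1. *The sets $Q$ cover $D$, and each point lies in at most $C$ of the sets $Q^*$.*
2. *Each $Q^*$ is the image of $(0,\ell)^d$ under a $C$-bi-Lipschitz map. There is a Lipschitz function $\eta_Q:D\to[0,1]$ with $\eta_Q=1$ on $Q$, $\eta_Q=0$ on $D\setminus Q^*$ and $|\nabla\eta_Q|\le C/\ell$.*
3. *If $\|\mu\|_\infty\le1/\ell$, then $u=F(\mu)$ satisfies $\sup_{Q^*}u\le C\inf_{Q^*}u$. Moreover, $\|u\|_\infty\le C\ell^{-d}$ and $\|\ln u\|_\infty\le C/\ell$.*

*Proof.* Cover $\overline D$ by the inner parts of finitely many bi-Lipschitz charts in which $D$ is a cube or a half cube. In each inner part take a grid of mesh $c\ell$ aligned with the flat boundary. Let $Q$ and $Q^*$ correspond to the cubes of sides $2c\ell$ and $4c\ell$ around the grid points in $\overline D$, intersected with $D$. This gives 1 and 2.

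After the change of variables and even reflection, $u$ solves an equation of the same form in a full cube, with comparable ellipticity and with drift bounded by $C/\ell$. Harnack's inequality [12, Theorem 8.20] therefore holds at scale $\ell$ with a uniform constant. The last two bounds follow because $\int u=1$ and any two cells are joined by a chain of at most $C/\ell$ overlapping cells. ∎

The next lemma is a local form of the truncation argument of Boccardo & Gallouët [3].

**Lemma 2.** *Suppose that $\psi\in H^1(Q^*)$ satisfies $\int_{Q^*\cap\{s<\psi<t\}}|\nabla\psi|^2dx\le B(t-s)$ for all $s<t$. Then $\|\nabla\psi\|_{L^1(Q^*)}\le CB\ell$.*

*Proof.* Passing to the unit cube replaces $B$ by $CB\ell^{2-d}$ and multiplies $\|\nabla\psi\|_{L^1}$ by a factor comparable to $\ell^{1-d}$. After dividing $\psi$ by the new value of $B$ and subtracting a constant, we may assume that $Q^*=(0,1)^d$, $B=1$ and $\psi$ has median $0$.

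Fix $r>2$ with $H^1\subset L^r$. By the Sobolev–Poincaré inequality, the truncation of $\psi$ at $\pm k$ has $L^r$ norm at most $C\sqrt k$. Hence $|\{|\psi|\ge k\}|\le Ck^{-r/2}$, and the Cauchy–Schwarz inequality gives
$$\int_{\{k\le|\psi|<2k\}}|\nabla\psi|\,dx\le Ck^{(2-r)/4},\qquad\int_{\{|\psi|<1\}}|\nabla\psi|\,dx\le\sqrt2 .$$
Now sum over $k=1,2,4,\dots$ ∎

The solution of the adjoint equation can be exponentially large. The idea of the following proof is that its flux through every level set, weighted by $u$, is bounded independently of the drift.

**Theorem 3.** *Let $M\ge1$ and $\|\mu\|_\infty\le M$. Then for $p\in\{2,\infty\}$ and all $h\in L^\infty(D,\mathbb R^d)$,*
$$\Big\|\frac{F'[\mu]h}{F(\mu)}\Big\|_{L^p}\le CM^{d-1}\|h\|_{L^p}.$$

*Proof.* Put $\ell=1/M$, $u=F(\mu)$ and $u_Q=\inf_{Q^*}u$. Given $f\in L^\infty(D)$, let $g=f-\int fu$. There is $\psi\in H^1_\diamond$ with
$$a_\mu(w,\psi)=\int_Dgw\,dx\tag{5}$$
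for all $w\in H^1_\diamond$. Both sides vanish for $w=u$, so (5) holds for all $w\in H^1(D)$. By (4),
$$\int_D(fu)\,\frac{F'[\mu]h}{u}\,dx=\int_Dh\cdot u\nabla\psi\,dx .$$
It therefore suffices to show $\|u\nabla\psi\|_{L^q}\le C\ell^{1-d}\|fu\|_{L^q}$ for $q=1,2$.

1) For $s<t$ let $\chi(y)=\min\{(y-s)_+,t-s\}$, and let $\Xi$ be a primitive of $\chi$. Since $u$ is bounded, $u\chi(\psi)\in H^1(D)$, and
$$a_\mu(u\chi(\psi),\psi)=a_\mu(u,\Xi(\psi))+\int_{\{s<\psi<t\}}u\,A\nabla\psi\cdot\nabla\psi\,dx .$$
The first term on the right vanishes by the equation for $u$. Thus (5) yields
$$\lambda\int_{\{s<\psi<t\}}u|\nabla\psi|^2dx\le(t-s)\|gu\|_{L^1}\le2(t-s)\|fu\|_{L^1}.$$
Lemma 2 applies on each cell with $B=C\|fu\|_{L^1}/u_Q$ and gives
$$u_Q\|\nabla\psi\|_{L^1(Q^*)}\le C\ell\,\|fu\|_{L^1}.\tag{6}$$
Since $u\le Cu_Q$ on $Q^*$ and there are at most $C\ell^{-d}$ cells, the claim follows for $q=1$.

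2) Let $m$ be the mean of $\psi$ over $Q^*$. Taking $w=\eta_Q^2(\psi-m)$ in (5) and using $|\mu|\le1/\ell$ and Young's inequality, we get
$$\|\nabla\psi\|^2_{L^2(Q)}\le C\ell^{-2}\|\psi-m\|^2_{L^2(Q^*)}+C\ell^2\|g\|^2_{L^2(Q^*)}.$$
Ehrling's lemma and Poincaré's inequality, scaled from the unit cube, give for every $\epsilon>0$
$$\ell^{-2}\|\psi-m\|^2_{L^2(Q^*)}\le\epsilon\|\nabla\psi\|^2_{L^2(Q^*)}+C_\epsilon\ell^{-d}\|\nabla\psi\|^2_{L^1(Q^*)}.$$
Combine these estimates, multiply by $u_Q^2$ and sum over the cells. For a small fixed $\epsilon$ the $\epsilon$-term is absorbed on the left. With (6) we obtain
$$\|u\nabla\psi\|_{L^2}^2\le C\ell^{2-2d}\|fu\|^2_{L^1}+C\ell^2\|gu\|^2_{L^2}.$$
Finally, $\|gu\|_{L^2}\le\|fu\|_{L^2}+\|fu\|_{L^1}\|u\|_{L^2}\le C\ell^{-d/2}\|fu\|_{L^2}$. This proves the claim for $q=2$. ∎

**Corollary 4.** *Inequality (3) holds whenever $M\ge1$ and $\|\mu\|_\infty,\|\nu\|_\infty\le M$.*

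*Proof.* The bound $CM$ is contained in Lemma 1. For a set $E\subset D$ of positive measure let $m(t)=\int_EF(\mu+t(\nu-\mu))\,dx$. Theorem 3 gives $|m'|\le CM^{d-1}\|\nu-\mu\|_\infty\,m$ on $[0,1]$. Integrating $m'/m$ proves the second bound, since $E$ is arbitrary. ∎

## 3. Optimality

We confine the particle to a long corridor and push it gently along. The walls must keep it from taking shortcuts, so they have to be thick where they separate distant parts of the corridor. Making all walls that thick would lose at least a logarithmic factor in length. We therefore use walls of many widths, as in Osgood's curve of positive area [18].

Let $R=2^k$. A *Hilbert ordering* of $\{0,\dots,R-1\}^d$ is an enumeration in which successive points have distance $1$ and every dyadic block $2^jm+\{0,\dots,2^j-1\}^d$ is traversed without interruption. Such orderings exist in every dimension [1].

**Lemma 5.** *There are distinct points $x_1,\dots,x_N\in\mathbb Z^d\cap[0,CR]^d$ with $R^d\le N\le CR^d$ and $|x_{a+1}-x_a|=1$ such that*
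$$|a-b|\le C\min\{|x_a-x_b|^{2d},\ R^{d-1}|x_a-x_b|\}\qquad\text{for all }a,b.\tag{7}$$

*Proof.* Put $g_j=\lceil2^{j/2}+2^{jd}R^{1-d}\rceil$ for $0\le j<k$. These numbers are nondecreasing, and $\sum_j2^{-j}g_j\le C$ because $d\ge2$. Say that the interval $[m-1,m]$ has level $j$ if $2^j$ is the largest power of $2$ dividing $m$. Stretch every coordinate axis so that intervals of level $j$ get length $g_j$. The polygon of a Hilbert ordering becomes a simple lattice path in $[0,CR]^d$. Let $x_1,\dots,x_N$ be its lattice points in order.

An edge of level $i$ joins two different blocks of side $2^i$. Hence the length of the path inside a stretched block of original side $2^j$ is at most
$$\sum_{i<j}2^{(j-i)d}g_i\le C2^{jd}.$$
In particular $R^d\le N\le CR^d$.

Let $\rho=|x_a-x_b|_\infty\ge1$. Let $j$ be the least index with $g_j>\rho$, or $j=k$ if there is none. We claim that
$$|a-b|\le C2^{jd}+2\rho.\tag{8}$$
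This is clear for $j=k$. Otherwise collapse each stretched block of original side $2^j$ to a lattice point, by a coordinatewise map which is linear across the gaps. This map has Lipschitz constant at most $1/g_j$ and sends our path onto a simple lattice path. The images of $x_a$ and $x_b$ have maximum distance less than $1$.

If they lie in the same open edge, then $|a-b|=\rho$. If not, there is one block such that each of $x_a,x_b$ lies in it or on a segment attached to it, and they do not lie on the same segment. Different segments leave a block in different directions. So each of the two points is within path length $\rho$ of the block, which proves (8).

If $j\ge1$, then $g_{j-1}\le\rho$, and hence $2^{jd}\le C\min\{\rho^{2d},R^{d-1}\rho\}$. The same is trivially true for $j=0$. Thus (8) implies (7). ∎

**Proposition 6.** *Let $R=2^k$ be sufficiently large and $0<\epsilon\le cR^{1-d}$. There are drifts $\mu$ and $\nu$, bounded by $CR$, with*
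$$\|\nu-\mu\|_\infty\le CR\epsilon\qquad\text{and}\qquad\|\ln F(\nu)-\ln F(\mu)\|_\infty\ge c\,\epsilon R^d.$$
*If $\epsilon\le R^{-d}$, they also satisfy $\|F(\nu)-F(\mu)\|_{L^1}\ge c\,\epsilon R^d$.*

*Proof.* Translate $D$ and dilate it by a fixed multiple of $R$, so that it contains all balls $B(x_i,2)$. The dilation divides drifts by this factor. It preserves ellipticity, density ratios and $L^1$ distances. In the dilated domain we thus need drifts bounded by $C$ which differ by at most $C\epsilon$.

1) Define
$$w_i(x)=e^{-\sqrt{1+|x-x_i|^2}},\qquad w=\sum_iw_i,\qquad u=\sum_ie^{-\epsilon i}w_i,\qquad H=\ln\frac wu .$$
The gradients of $\ln w_i$, $\ln w$ and $\ln u$ are bounded by $1$. Put $\mu=A\nabla\ln u$, so that $F(\mu)$ is a multiple of $u$.

By (7) and the bound on $\epsilon$ we have $4\epsilon|i-j|\le|x_i-x_j|/8$. Using (7) again, we find for every $i$
$$\sum_j|i-j|^4e^{4\epsilon|i-j|}e^{-|x_i-x_j|/4}\le C\sum_{z\in\mathbb Z^d}|z|^{8d}e^{-|z|/8}\le C.\tag{9}$$

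Let $p_j=w_j/w$ and $q_j=e^{-\epsilon j}w_j/u$, so that $\nabla H=\sum_j(p_j-q_j)\nabla\ln w_j$. For each $i$, the vector $q$ is the normalization of $(p_je^{-\epsilon(j-i)})_j$. Consequently
$$|\nabla H|\le2\sum_jp_j|e^{-\epsilon(j-i)}-1|\le2\epsilon\sum_jp_j|i-j|e^{\epsilon|i-j|}.$$
Averaging over $i$ with weights $p_i$ and applying Jensen's inequality gives
$$w|\nabla H|^4\le16\epsilon^4\sum_{i,j}wp_ip_j\,|i-j|^4e^{4\epsilon|i-j|}.$$
Since $wp_ip_j\le\min\{w_i,w_j\}\le e^{-|x-x_i|/2}e^{-|x_i-x_j|/4}$, estimate (9) yields
$$\int w|\nabla H|^4dx\le C\epsilon^4N.\tag{10}$$

On $B_i:=B(x_i,1)$ we have $p_j\le Ce^{-|x_i-x_j|}$. The identity $e^{\epsilon i-H}=\sum_jp_je^{-\epsilon(j-i)}$ and (9) then show that
$$|H-\epsilon i|\le C\epsilon\qquad\text{on }B_i.\tag{11}$$

2) Let $\Pi$ be the nearest point projection of $\mathbb R^d$ onto the ball of radius $L\epsilon$ around $0$, where $L$ will be fixed below. Put
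$$\nu=\mu+A\,\Pi(\nabla H),\qquad\varrho=\nabla H-\Pi(\nabla H).$$
Then $|\nu-\mu|\le\Lambda\min\{L\epsilon,2\}$ and $\nu=A(\nabla\ln w-\varrho)$.

Write $F(\nu)=we^\varphi$. By Lemma 1, $\varphi\in H^1\cap L^\infty$. Testing the equation for $F(\nu)$ with $e^{-\varphi}$ gives $\int wA(\nabla\varphi+\varrho)\cdot\nabla\varphi\,dx=0$, an energy identity of the type used in [4]. Together with (10) it implies
$$\int w|\nabla\varphi|^2dx\le C\int w|\varrho|^2dx\le\frac{C}{(L\epsilon)^2}\int w|\nabla H|^4dx\le\frac{C\epsilon^2N}{L^2}.$$
Let $\varphi_i$ be the mean of $\varphi$ over $B_i$. Poincaré's inequality on $B(x_i,2)$ gives $|\varphi_{i+1}-\varphi_i|^2\le C\int w_i|\nabla\varphi|^2$. Hence $\sum_i|\varphi_{i+1}-\varphi_i|\le C\epsilon N/L$. We fix $L$ so that this is at most $\epsilon N/8$.

3) The function $\ln(F(\nu)/F(\mu))$ equals $H+\varphi$ up to a constant. By (11), its means $m_i$ over $B_i$ satisfy
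$$m_j-m_i\ge\epsilon(j-i)-C\epsilon-\epsilon N/8\ge\epsilon N/4$$
if $j-i\ge N/2$ and $N$ is large. This proves the first assertion, and it shows that $\sum_i|m_i|\ge c\epsilon N^2$.

If $\epsilon\le R^{-d}$, the log-ratio is bounded by $C$ according to Corollary 4, and $F(\mu)\ge c/N$ on each $B_i$. The balls have bounded overlap, so
$$\|F(\nu)-F(\mu)\|_{L^1}\ge c\int F(\mu)\Big|\ln\frac{F(\nu)}{F(\mu)}\Big|dx\ge\frac cN\sum_i|m_i|\ge c\epsilon N.\qquad∎$$

We write $\asymp$ for two-sided estimates with constants $c,C$.

**Theorem 7.** *Let $M\ge1$ and $0<\delta\le M$. With suprema taken over all $\mu,\nu$ such that $\|\mu\|_\infty,\|\nu\|_\infty\le M$ and $\|\nu-\mu\|_\infty\le\delta$,*
$$\sup\|\ln F(\nu)-\ln F(\mu)\|_\infty\asymp\min\{M,\delta M^{d-1}\},$$
$$\sup\|F(\nu)-F(\mu)\|_{L^1}\asymp\min\{1,\delta M^{d-1}\}.$$

*Proof.* The upper bounds follow from Corollary 4 and $|s-t|\le(s+t)\min\{1,|\ln(s/t)|\}$. For large $M$ apply Proposition 6 with $R\asymp M$, taking $\epsilon=c\min\{\delta/R,R^{1-d}\}$ for the first lower bound and $\epsilon=c\min\{\delta/R,R^{-d}\}$ for the second. For bounded $M$ take $\mu=0$ and $\nu=A\nabla\phi$, where $\phi$ is linear with slope $\delta/\Lambda$. ∎

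## 4. Hölder continuous drifts

In this section $D$ is the torus $\mathbb R^d/\mathbb Z^d$ with $d\ge2$, $\sigma=I$, and $F(\mu)$ is the invariant density of the periodic diffusion. We denote the Hölder seminorm of order $\theta\in(0,1]$ by $[\,\cdot\,]_\theta$.

**Theorem 8.** *If $M\ge1$ and $[\mu]_\theta,[\nu]_\theta\le M$, then*
$$\|\ln F(\nu)-\ln F(\mu)\|_\infty\le CM^{\frac{d-1}{1+\theta}}\|\nu-\mu\|_\infty .$$
*Conversely, for every $M\ge1$ there are $\mu\neq\nu$ with $\|\cdot\|_\infty+[\,\cdot\,]_\theta\le M$ for which the reverse inequality holds with a constant $c$.*

The relevant cells now have side $M^{-1/(1+\theta)}$. The density is far from constant on them, so the argument of Section 2 does not apply. We use Nummelin's splitting [16] to pass exactly to a finite chain, and then the Markov chain tree theorem [9, Chapter 6, Lemma 3.1]. It states that the stationary vector of an irreducible stochastic matrix $K$ is proportional to
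$$Z_i=\sum_{T}\ \prod_{(j\to l)\in T}K_{jl},\tag{12}$$
where $T$ runs through the spanning trees directed towards the root $i$.

We also need the following special case of a result of Menozzi, Pesce & Zhang [15, Theorem 1.2]. Suppose that a measurable drift satisfies $|\tilde b(t,0)|\le\kappa$ and $|\tilde b(t,z)-\tilde b(t,z')|\le\kappa\max\{1,|z-z'|\}$. Then the diffusion with this drift and $\sigma=I$, started in the ball of radius $\sqrt d$, has at time $1$ a continuous density between $ce^{-C|z|^2}$ and $Ce^{-c|z|^2}$. The constants depend only on $\kappa$ and $d$. (The Gaussians in [15] are centered at a mollified flow, which stays bounded here by Gronwall's inequality.)

*Proof of Theorem 8.* Let $R$ be the least power of $2$ with $R^{1+\theta}\ge M$, and dilate the torus by $R$. The drifts become fields $b,b'$ with Hölder seminorm at most $1$. Let $u,u'$ be their invariant densities, $N=R^d$, and $\delta=\|b'-b\|_\infty=\|\nu-\mu\|_\infty/R$. We must show
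$$\|\ln(u'/u)\|_\infty\le C\delta N.\tag{13}$$
By subdividing the segment from $b$ to $b'$ we may assume $0<\delta\le1$.

1) *Transition densities.* Divide the torus into unit cubes $Q_1,\dots,Q_N$, numbered in a Hilbert ordering. For each $i$ choose a solution of $\dot\xi=b(\xi)$ starting at the center of $Q_i$, and let $Q_{\Phi(i)}$ be the cube containing $\xi(1)$. Put
$$S(x,y)=1+\operatorname{dist}(y,Q_{\Phi(i)})^2,\qquad x\in Q_i .$$
Let $\mathbf X$ have a periodic drift $\hat b$ with $\|\hat b-b\|_\infty\le2$. On the covering space, $\mathbf X_t-\xi(t)$ has the drift $\hat b(\xi(t)+z)-b(\xi(t))$, which satisfies the hypotheses above with $\kappa=6$. Summing over the periods, we find for the transition density at time $1$
$$e^{-CS}\le\hat p\le Ce^{-cS}.\tag{14}$$
In particular this holds for the transition densities $p,p'$ of $b,b'$.

Let $h=b'-b$. By Girsanov's theorem, the law for the drift $b'-ah$ has the density
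$$\mathcal E_a=\exp\Big(-a\int_0^1h(\mathbf X_t)\cdot d\mathbf W_t-\frac{a^2}2\int_0^1|h(\mathbf X_t)|^2dt\Big)$$
with respect to the law for $b'$. For $a=1+1/\delta$ we have $\mathcal E_1^a\le e\,\mathcal E_a$. Conditioning on the endpoint and using Jensen's inequality gives $(p/p')^a\le e\hat p/p'$, where $\hat b=b-h/\delta$. Equivalently, $\ln(p/p')\le\delta\ln(e\hat p/p)$. By (14), and the same argument with $b$ and $b'$ interchanged,
$$|\ln(p'/p)|\le C\delta S.\tag{15}$$

2) *Splitting.* By (14) there is a constant $\gamma>0$ with $p,p'\ge2\gamma$ on every $Q_i\times Q_{\Phi(i)}$. Define
$$r(x,y)=p(x,y)-\gamma1_{Q_{\Phi(i)}}(y),\qquad x\in Q_i,$$
and define $r'$ likewise. Then $p/2\le r\le p$ and $\int r\,dy=1-\gamma$. By (15),
$$|\ln(r'/r)|\le2|\ln(p'/p)|\le C_1\delta S.$$

Put $r_s=re^{sS}$. By (14) there is a constant $\eta>0$ with $r_\eta\le C$ and $\int r_\eta\,dy\le1-\gamma/2$. We let kernels act by $(fr)(y)=\int f(x)r(x,y)\,dx$, write $r_s^m$ for the $m$-th iterate, and set for $s\le\eta$
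$$G_i(s,\cdot)=\gamma\sum_{m\ge0}1_{Q_{\Phi(i)}}r_s^m,\qquad K_{ij}(s)=\int_{Q_j}G_i(s,y)\,dy,\qquad U(s,y)=\sum_iZ_i(s)G_i(s,y).$$
Here $Z_i(s)$ is given by (12) for the matrix $K(s)$. Each $G_i(0,\cdot)$ is a positive probability density, so $K(0)$ is stochastic and irreducible.

With $\pi_i=\int_{Q_i}u$, the identity $u=up$ reads $u=ur+\gamma\sum_i\pi_i1_{Q_{\Phi(i)}}$. Iterating it gives $u=\sum_i\pi_iG_i(0,\cdot)$, and hence $\pi=\pi K(0)$. By the tree theorem $u$ is a multiple of $U(0,\cdot)$. In the same way $u'$ is a multiple of the function $U'(0,\cdot)$ built from $r'$. Since $r'\ge r_{-C_1\delta}$,
$$U'(0,y)\ge U(-C_1\delta,y).\tag{16}$$

3) *Two bounds for $U$.* We have $G_i(\eta,\cdot)\le C$ and $\sum_jK_{ij}(\eta)\le2$. Every vertex of a tree other than the root has one outgoing edge, so $Z_i(\eta)\le2^{N-1}$. Thus
$$U(\eta,y)\le e^{CN}.\tag{17}$$

Let $\Psi=\Phi\circ\Phi$. The term $m=1$ gives
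$$G_i(0,y)\ge c\exp\big(-C\operatorname{dist}(y,Q_{\Psi(i)})^2\big).$$
This is at least $e^{-CN}$, because $R^2\le N$. Moreover, cubes whose indices differ by at most $2^{md}$ lie in equal or successive dyadic blocks of side $2^m$. Hence $\operatorname{dist}(Q_i,Q_j)^2\le C|i-j|^{2/d}\le C|i-j|$, and
$$K_{ij}(0)\ge ce^{-C|j-\Psi(i)|}.$$

Consider the graph with edges $i\to\Psi(i)$. Choose one vertex on each of its cycles, say $i_1<\dots<i_m$, and let $j_l$ be the predecessor of $i_l$ on its cycle. Replace $j_l\to i_l$ by $j_l\to i_{l+1}$ for $l<m$, and delete $j_m\to i_m$. The result is a spanning tree rooted at $j_m$. Its weight is at least $c^{N-1}e^{-C(i_m-i_1)}$. Therefore
$$U(0,y)\ge e^{-CN}.\tag{18}$$

4) *Convexity.* Sums, products and integrals of log-convex functions are log-convex, so $s\mapsto\ln U(s,y)$ is convex. From (16)–(18) we get
$$\ln\frac{U'(0,y)}{U(0,y)}\ge-\frac{C_1\delta}\eta\,\ln\frac{U(\eta,y)}{U(0,y)}\ge-C\delta N.$$
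Steps 2–4 used only (14) and (15), so the roles of $U$ and $U'$ can be interchanged. Normalizing gives (13).

5) *Sharpness.* Carry out the construction of Proposition 6 on a torus whose period is a large fixed multiple of $R$, with $w_i$ replaced by its periodization. The new function is comparable to $e^{-\operatorname{dist}(x,x_i)}$ and satisfies $|\nabla w_i|\le w_i$ and $|\nabla^2w_i|\le Cw_i$. The proof of the first assertion of the proposition is therefore unchanged up to constants.

In addition, $\nabla\ln u$ and $\Pi(\nabla H)$ are bounded and $C$-Lipschitz. On the unit torus the two drifts thus have Hölder norm at most $CR^{1+\theta}$. They differ by at most $CR\epsilon$, while their log-densities differ by at least $c\epsilon R^d$. For large $M$ we choose $R\asymp M^{1/(1+\theta)}$. For bounded $M$ we compare $0$ with a small multiple of a fixed nonzero smooth gradient field. ∎

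## 5. Consequences for drift estimation

We return to the setting of Section 2.

**Tangential cone conditions.** Put $E(\mu,h)=F(\mu+h)-F(\mu)-F'[\mu]h$. For $u=F(\mu)$ and $\beta\in\mathbb R$ consider the norms
$$\|z\|_{(\beta)}^2=\int_Dz^2u^{\beta-2}dx .$$
They describe to second order the quadratic ($\beta=2$), Kullback–Leibler ($\beta=1$) and Itakura–Saito ($\beta=0$) data fidelity terms. Exactly one member of this family admits a polynomial cone constant.

**Theorem 9.** *Let $M\ge1$.*

1. *If $\|\mu\|_\infty\le M$, then for all $h\in L^\infty(D,\mathbb R^d)$*
$$\|E(\mu,h)\|_{(0)}\le CM^{d-1}\|h\|_\infty\|F(\mu+h)-F(\mu)\|_{(0)}.$$
*If moreover $M^{d-1}\|h\|_\infty\le1$, the operator $\mathcal G=\ln F$ satisfies*
$$\|\mathcal G(\mu+h)-\mathcal G(\mu)-\mathcal G'[\mu]h\|_{L^2}\le CM^{d-1}\|h\|_\infty\|\mathcal G(\mu+h)-\mathcal G(\mu)\|_{L^2}.$$

2. *Let $\sigma=I$. There are $\phi\in C_c^\infty(D)$ and smooth fields $h_t$, $0<t\le t_0$, all independent of $M$ and with $\|h_t\|_{C^k}\le C_kt$ for every $k$, such that for $\beta\ne0$ and $\mu=\operatorname{sign}(\beta)M\nabla\phi$*
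$$\|E(\mu,h_t)\|_{(\beta)}\ge c\,t\,e^{|\beta|M}\|F(\mu+h_t)-F(\mu)\|_{(\beta)}>0.$$

*Proof.* 1) Let $v=F(\mu+h)$. As in [7], subtracting the weak formulations gives
$$E(\mu,h)=F'[\mu]\Big(\frac{v-u}u\,h\Big).\tag{19}$$
The first inequality is now Theorem 3 with $p=2$. For the second let $H=\ln(v/u)$. Corollary 4 gives $\|H\|_\infty\le CM^{d-1}\|h\|_\infty\le C$. Hence $|e^H-1|\le C|H|$ and $|e^H-1-H|\le C\|H\|_\infty|H|$. The claim, with $\mathcal G'[\mu]h=F'[\mu]h/u$, follows from
$$H-\frac{F'[\mu]h}u=\frac{E(\mu,h)}u-(e^H-1-H).$$

2) After a translation and a fixed dilation, $D$ contains $\overline{B(0,5)}$. Let $\phi\le0$ be smooth and radial, supported in $\{1<|x|<4\}$ and equal to $-1$ on $\Omega=\{2<|x|<3\}$. With $m=\operatorname{sign}(\beta)M$ we have $u=u_0e^{2m\phi}$ for a constant $u_0$.

Let $V(x)=\zeta(|x|)x/|x|^d$, where $\zeta\in C_c^\infty(0,5)$ equals $1$ on $[1,4]$. Then $u=u_0$ on $\Sigma:=\operatorname{supp}\operatorname{div}V$. Since $d\ge2$, there is a smooth divergence-free field $J$, compactly supported in $\Omega$, with $\chi:=J\cdot V\not\equiv0$. As $V$ is a gradient, $\int\chi=0$. For $t\|\chi\|_\infty\le\frac12$ put
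$$h_t=\frac{t(\frac12\nabla\chi+J)}{1+t\chi},\qquad v=u(1+t\chi).$$
Then $\frac12\nabla v-(\mu+h_t)v=-tuJ$. Since $u$ is constant on $\Omega$, this field is divergence-free and $\int v=1$. Thus $v=F(\mu+h_t)$, and
$$\|v-u\|_{(\beta)}=t\|\chi\|_{L^2}\,u_0^{\beta/2}e^{-|\beta|M}.\tag{20}$$

By (19), $E:=E(\mu,h_t)=F'[\mu](t\chi h_t)$. The radial field $V/u$ is the gradient of a smooth function, which we use as test function in (4). Since $\frac12\nabla E-\mu E=\frac12u\nabla(E/u)$, we obtain
$$-\frac12\int\frac Eu\operatorname{div}V\,dx=\frac{t^2}2\int\frac{\chi\nabla\chi}{1+t\chi}\cdot V\,dx+t^2\int\frac{\chi^2}{1+t\chi}\,dx .$$
The first integral on the right vanishes. Indeed, $\chi\nabla\chi/(1+t\chi)$ is the gradient of a function compactly supported in $\Omega$, where $\operatorname{div}V=0$. Hence
$$\|E/u\|_{L^1(\Sigma)}\ge ct^2,\tag{21}$$
and so $\|E\|_{(\beta)}\ge ct^2u_0^{\beta/2}$. Comparison with (20) completes the proof. ∎

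*Remark 1.* The same example limits the Kullback–Leibler cone condition of [7]. Write $\mathrm{KL}(u;v)=\int\big(v-u-u\ln(v/u)\big)dx$. At the true drift $\mu$, that condition requires
$$\mathrm{KL}(u+\tau;\,u+F'[\mu]h+\tau)\le C_{\rm tcc}\,\mathrm{KL}(u+\tau;\,F(\mu+h)+\tau),$$
where $\tau$ is a shift parameter. Take $\mu=M\nabla\phi$, $h=h_t$ and any $\tau\in[0,1]$. Then $u_0\asymp1$ and $F'[\mu]h=-E$ on $\Sigma$. By (21) and Pinsker's inequality, the left side is at least $ct^4$. The divergence on the right is at most $\int(v-u)^2/v\le Ct^2e^{-2M}$. For fixed $C_{\rm tcc}$, the condition can therefore hold only on $H^s$-balls of radius $O(e^{-M})$, however large $s$ is.

*Remark 2.* This effect cannot be seen in dimension one, where the simulations of [7] were carried out. There $F(\mu+h)=ue^H$ with $\|H\|_\infty\le C\|h\|_\infty$, and $E/u$ is $e^H-1-H$ minus its mean under $u$. Since $|e^H-1-H|\le|H|\,|e^H-1|$, the cone constant for $\beta=1$ is independent of $\mu$.

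**Maximum likelihood without a shift.** Corollary 4 turns nets of drifts into nets of log-densities, so the classical covering argument applies directly to the likelihood. We use the continuous versions of the densities and write $d_H^2(u,v)=1-\int\sqrt{uv}\,dx$.

**Corollary 10.** *Let $\mathfrak B$ be a set of drifts bounded by $M\ge1$ which contains a net of $\mathcal N$ points with mesh $c\,n^{-1}M^{1-d}$ in $L^\infty$. Let $\hat\mu$ be a measurable maximizer over $\mathfrak B$ of the likelihood of $n$ independent samples from $u^\dagger\in F(\mathfrak B)$. Then*
$$\mathbb E\big[d_H^2(F(\hat\mu),u^\dagger)\big]\le\frac{2\ln\mathcal N+4}n .$$

*Proof.* Let $\tilde u$ be the density of a net point nearest to $\hat\mu$. By Corollary 4, $|\ln(F(\hat\mu)/\tilde u)|\le1/n$. Hence $d_H^2(F(\hat\mu),\tilde u)\le1/(2n)$ and $\prod_i(\tilde u/u^\dagger)(\mathbf Y_i)\ge e^{-1}$.

For a fixed density $v$ in place of $\tilde u$, the latter event has probability at most $\exp(\frac12-nd_H^2(v,u^\dagger))$, by Markov's inequality for the square root of the product. A union bound gives $\mathbb P[d_H^2(\tilde u,u^\dagger)\ge t]\le\mathcal Ne^{1/2-nt}$. Therefore $\mathbb E[d_H^2(\tilde u,u^\dagger)]\le(\ln\mathcal N+\frac32)/n$, and the triangle inequality finishes the proof. ∎

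If $\mathfrak B$ lies in a $k$-dimensional space, then $\ln\mathcal N\le k\ln(CnM^d)$. The risk bound for the density thus grows only logarithmically with $M$, whereas an exponential Lipschitz constant would contribute a term $kM/n$.

## 6. Conclusions

Although a diffusion with drift of size $M$ may need an exponentially long time to reach equilibrium, the equilibrium depends on the drift with a polynomial condition number. We determined its order for bounded drifts under no-flux boundary conditions and for Hölder drifts under periodic ones. In dimensions $d\ge2$, the size of the region where linearization is reliable depends on how the residual is measured. It is polynomial for relative errors and can be exponentially small for quadratic and Kullback–Leibler residuals.

For classes of drifts smoother than Lipschitz, Theorem 8 still gives the bound $M^{(d-1)/2}$, but we have not shown it to be sharp there. Whether the cone condition for $\ln F$ leads to a Newton method for sampled data with a larger domain of convergence also remains open.
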